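# Haar and SRHT Embeddings Are Asymptotically Minimax but Inadmissible for Sketched First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first-order methods for $n\times d$ least-squares problems, pre-conditioned by one Hessian sketch of size $m$, where $d/n\to\gamma$, $m/n\to\xi$ and $0<\gamma<\xi<1-\gamma$. Lacotte and Pilanci found the optimal rate $\rho_h=\frac{\gamma(1-\xi)}{\xi(1-\gamma)}$ for Haar embeddings and for the subsampled randomized Hadamard transform (SRHT). This rate is the same for every data matrix. We ask whether another embedding does better. In the worst case the answer is no: on a uniformly random problem, every oblivious embedding has at least the limiting Haar error at each fixed iteration. Nevertheless, the Haar rate is dominated. A block version of the SRHT, with the same order of cost, has rate at most $\rho_h$ on every matrix. Its rate is strictly smaller whenever the blocks of rows carry asymptotically unequal leverage. For a fixed number $k\le n/m$ of blocks, we find its exact worst-case rate for each positive limiting profile of block leverages.

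## 1. Introduction

We are interested in the choice of the embedding in randomized solvers for

$$
x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\Big\{f(x):=\tfrac12\|Ax-b\|^2\Big\},\tag{1}
$$

where $A\in\mathbb R^{n\times d}$ has rank $d$. Given $S\in\mathbb R^{m\times n}$, the Hessian sketch (Pilanci & Wainwright, 2016) replaces $A^\top A$ by $H_S=A^\top S^\top SA$. The associated first-order methods are those with

$$
x_t\in x_0+H_S^{-1}\operatorname{span}\{\nabla f(x_0),\dots,\nabla f(x_{t-1})\}.\tag{2}
$$

Their behavior is governed by $C_S=U^\top S^\top SU$, where the columns of $U$ are an orthonormal basis of the range of $A$.

Lacotte & Pilanci (2020) determined the best method (2) for the classical embeddings. Its rate is $\gamma/\xi$ for Gaussian embeddings. For Haar embeddings and the SRHT it is

$$
\rho_h=\frac\gamma\xi\cdot\frac{1-\xi}{1-\gamma}.
$$

Their SRHT begins with a uniformly random permutation of the rows of $A$. This step makes the limiting spectrum of $C_S$ independent of $A$.

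Their analysis optimizes the method for a given embedding, and it suggests two questions about the embedding itself. Can some other matrix with $m$ rows, perhaps with unequal singular values, guarantee a rate below $\rho_h$? If not, must an embedding that beats $\rho_h$ on some inputs lose on others?

We answer both in the negative. In the language of decision theory, the Haar rate is minimax but inadmissible. The dominating embedding splits the rows into blocks, applies an SRHT to each block, and adds the results with random signs. It permutes rows only within blocks. An uneven distribution of leverage among the blocks then shortens the spectrum of $C_S$, and a global random permutation would erase this gain.

### 1.1. Technical background, notations and assumptions

Throughout, $d/n\to\gamma$ and $m/n\to\xi$ with $0<\gamma<\xi<1-\gamma$. In formulas about a finite matrix, $\gamma$ and $\xi$ stand for $d/n$ and $m/n$. An embedding is *oblivious* if it is independent of the problem. We write $\|\cdot\|$ for the Euclidean and operator norms, and $o_P(1)$ for a term tending to zero in probability.

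Let $\Delta_t=U^\top A(x_t-x^*)$, with $\Delta_0\ne0$. Let $\mathbb R_t^0[X]$ be the set of polynomials of degree at most $t$ with $P(0)=1$. Every method (2) has $\Delta_t=P(C_S^{-1})\Delta_0$ for some such $P$, even when its coefficients are chosen adaptively. The least relative error is therefore

$$
\mathcal E_t:=\min_{P\in\mathbb R_t^0[X]}\frac{\|P(C_S^{-1})\Delta_0\|^2}{\|\Delta_0\|^2}.
$$

It is attained by the pre-conditioned conjugate gradient method, or PCG (Lacotte & Pilanci, 2019, Theorem 3.1). If $H_S$ is singular, then (2) is undefined and we set $\mathcal E_t=1$.

Consider a sequence of problems and embeddings.

- Its *rate is at most* $r$ if, for each $\varepsilon>0$, with probability tending to one, $\mathcal E_t\le4(r+\varepsilon)^t$ for all $t$.
- Its *rate is at least* $r$ if there are numbers $e_t$ with $e_t^{1/t}\to r$ such that $\mathcal E_t\ge e_t-o_P(1)$ for each fixed $t$.

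For $0<\alpha\le\beta$ and a measure $\mu$ on $[\alpha,\beta]$, put

$$
\varrho(\alpha,\beta)=\Big(\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\Big)^2,\qquad
\mathcal L_t(\mu)=\min_{P\in\mathbb R_t^0[X]}\int P(1/s)^2\,d\mu(s).
$$

We use three known facts.

**(F1)** If the spectrum of $C_S$ lies in $[\alpha,\beta]$, then $\mathcal E_t\le4\varrho(\alpha,\beta)^t$. This is the Chebyshev bound.

**(F2)** If $\alpha<\beta$ and the absolutely continuous part of $\mu$ has positive density almost everywhere on $[\alpha,\beta]$, then $\mathcal L_t(\mu)^{1/t}\to\varrho(\alpha,\beta)$. This is the Erdős–Turán criterion (Stahl & Totik, 1992, Chapters 3–4).

**(F3)** For Haar and SRHT embeddings and any $U$, the empirical spectral distribution of $C_S$ converges to the Wachter law $\mu_h$ (Wachter, 1980; Lacotte et al., 2020). This law has a positive density between its edges

$$
\lambda_h,\ \Lambda_h=\Big(\sqrt{\xi(1-\gamma)}\mp\sqrt{\gamma(1-\xi)}\Big)^2 .
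$$

Moreover, $\varrho(\lambda_h,\Lambda_h)=\rho_h$ and $\mathcal L_t(\mu_h)\asymp\rho_h^t$ (Lacotte & Pilanci, 2020, Theorems 3 and 5).

By rotational invariance, a Haar embedding has $\mathcal E_t\to\mathcal L_t(\mu_h)$ in probability on every sequence of problems.

### 1.2. Overview of our results and contributions

1. **A lower bound for all embeddings.** On a uniformly random problem, every oblivious $m\times n$ embedding has $\mathcal E_t\ge\mathcal L_t(\mu_h)-o_P(1)$ for each fixed $t$ (Theorem 1). We assume nothing about its distribution or conditioning.

2. **An embedding that dominates the SRHT.** Fix a number $k\le n/m$ of equal blocks of rows, and let $\ell_j$ be the mean leverage score in block $j$. With high probability, the block SRHT confines the spectrum of $C_S$ to an explicit interval $[\lambda(\ell),\Lambda(\ell)]$, up to $o(1)$ (Theorem 2). This interval lies inside $[\lambda_h,\Lambda_h]$, with a margin of at least a constant times the variance of the $\ell_j$. A complementary construction handles $\xi>1/2$.

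3. **Its exact rate.** For each limiting profile $\ell$ with positive entries, the worst-case rate of the block SRHT is exactly $\varrho(\lambda(\ell),\Lambda(\ell))$. No oblivious embedding whose blocks have equally scaled orthonormal rows does better (Theorem 3).

4. **Adaptivity.** If $k\ge2$ and the rows are sorted by leverage, the gain is strict unless the leverage scores are asymptotically constant. For matrices supported on an unknown set of at least two blocks, the block SRHT matches the best worst-case rate of an embedding designed for that set.

The lower bounds concern the class (2). They do not cover other ways of building a pre-conditioner from $SA$.

### 1.3. Other related work

Epperly & Webber (2026) prove that Haar embeddings are minimax for sketch-and-solve regression. Theorem 1 is a counterpart for iterative methods, and it likewise uses a randomly rotated problem. Its proof adapts the reduction to block Krylov spaces of Chewi et al. (2023).

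The block SRHT is due to Balabanov et al. (2023), who introduced it for distributed computation and proved guarantees comparable to those of the SRHT. We add a permutation within each block, following Dobriban & Liu (2019). Yang (2026) obtains the optimal order of the sketch size for a rerandomized SRHT. These results control the distortion up to constant factors, so they do not compare an embedding with the Haar embedding.

The closest precedent for our phenomenon is in compressed sensing. Using the replica method, Kabashima et al. (2012) found that concatenated random orthogonal matrices improve $\ell_1$-recovery when the non-zero entries are unevenly spread among the blocks. Our result concerns arbitrary subspaces, which need not split along the blocks. The main step, Lemma 3, shows that coupling between blocks cannot enlarge the spectral interval.

Variational formulas for norms of free operators go back to Akemann & Ostrand (1976) and Lehner (1999). Our proof of Theorem 2 imitates the splitting of a free product space used in that subject, with the decomposition of Efron & Stein (1981) in place of reduced words.

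## 2. Optimal embeddings for first-order methods

Let $(s_i,v_i)$ be the eigenpairs of $C_S$. We call $\|\Delta_0\|^{-2}\sum_i\langle v_i,\Delta_0\rangle^2\delta_{s_i}$ the *spectral measure* of the problem.

**Lemma 1.** *Suppose that the spectral measure converges weakly in probability to $\mu$. Suppose also that the absolutely continuous part of $\mu$ has positive density almost everywhere on $[\alpha,\beta]$, where $0<\alpha<\beta$. Then $\mathcal E_t\ge\mathcal L_t(\mu|_{[\alpha,\beta]})-o_P(1)$ for each $t$, and the rate is at least $\varrho(\alpha,\beta)$.*

*Proof.* Multiply the spectral measure by a continuous function with values in $[0,1]$, equal to one on $[\alpha,\beta]$ and compactly supported in $(0,\infty)$. This can only decrease the minimum over $P$. The inverse moments of the resulting measure converge, and the limiting moment matrix is positive definite. Hence the minimum converges, and its limit is at least $\mathcal L_t(\mu|_{[\alpha,\beta]})$. Now apply (F2). ∎

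By Lemma 1 and (F3), the SRHT has rate at least $\rho_h$ on every sequence of matrices when $\Delta_0$ is standard Gaussian.

### 2.1. The worst case

**Theorem 1.** *Let $A$ be uniformly distributed among $n\times d$ matrices with orthonormal columns. Let $x^*$ be an independent standard Gaussian vector, and set $b=Ax^*$ and $x_0=0$. Suppose that one of the following holds.*

*(i) $S$ is an arbitrary random $m\times n$ matrix independent of $(A,x^*)$.*

*(ii) $S$ is selected, using $A$ but not $x^*$, from a fixed family of $\exp(o(n^2))$ matrices with $m$ orthonormal rows.*

*Then $\mathcal E_t\ge\mathcal L_t(\mu_h)-o_P(1)$ for each fixed $t$. In particular, the rate is at least $\rho_h$.*

The proof is in Appendix A.1. By averaging, every oblivious embedding has deterministic problems with $\mathbb E\,\mathcal E_t\ge\mathcal L_t(\mu_h)-o(1)$. Haar embeddings attain this value, so they are asymptotically minimax at each iteration.

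### 2.2. The block SRHT case

Fix $k\ge1$. Let $n=kN$, where $N\ge m$ is a power of two, and let $H_N$ be the orthogonal Walsh–Hadamard matrix. Draw the following independently:

- a matrix $B\in\mathbb R^{m\times N}$ that selects $m$ distinct coordinates uniformly at random;
- diagonal $m\times m$ matrices $D_1,\dots,D_k$ of independent uniform signs;
- uniform $N\times N$ signed permutation matrices $W_1,\dots,W_k$.

The block SRHT is

$$
S=\frac1{\sqrt k}\big[\,D_1BH_NW_1\ \ \cdots\ \ D_kBH_NW_k\,\big].\tag{3}
$$

Its rows are orthonormal. For $k=1$, it is the permuted SRHT with exactly $m$ rows.

> **Algorithm 1.** First-order method with a block SRHT.
>
> **Input:** $A$, $b$, $x_0$, a sketch size $m$, and a number of blocks $k\le n/m$.
>
> 1. Optionally reorder the rows of $(A,b)$, by any rule.
> 2. Sample $S$ as in (3), form $SA$, and factor $H_S$.
> 3. Run PCG on (1) with pre-conditioner $H_S$.

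Split $U$ into consecutive blocks $U_1,\dots,U_k$ of $N$ rows. The *leverage profile* of $A$ is the vector $\ell$ with entries

$$
\ell_j=\|U_j\|_F^2/N.
$$

These entries have mean $\gamma$, and we put $\operatorname{Var}(\ell)=\frac1k\sum_j(\ell_j-\gamma)^2$. Define

$$
u_\pm(z,s)=\frac{1-z\pm\sqrt{(1-z)^2+4zs}}2,\qquad
\Phi_\pm(z)=\xi z+\frac1k\sum_{j=1}^ku_\pm(z,\ell_j).\tag{4}
$$

Thus $u_\pm(z,s)$ are the two roots of $u(u+z-1)=zs$. Finally, set

$$
\lambda(\ell)=\max_{z\ge0}\Phi_-(z),\qquad
\Lambda(\ell)=\min_{z\ge0}\Phi_+(z),\qquad
\rho(\ell)=\varrho\big(\lambda(\ell),\Lambda(\ell)\big).
$$

**Theorem 2.** *Fix $k$ and $\varepsilon>0$, and let $S$ be the block SRHT. For all sufficiently large $n$ and every $A$ of rank $d$, the following holds with probability at least $1-\exp(-n^{1/7})$. The spectrum of $C_S$ lies in*

$$
[\lambda(\ell)-\varepsilon,\ \Lambda(\ell)+\varepsilon],
$$

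*where $\ell$ is the profile of $A$, and $\mathcal E_t\le4(\rho(\ell)+\varepsilon)^t$ simultaneously for all $t$, $b$ and $x_0$.*

We defer the proof to Appendix A.2. Algorithm 1 attains this bound without knowing $\ell$. The comparison with the Haar embedding comes from the concavity of the square root in (4).

**Lemma 2.** *A constant profile has $\lambda(\ell)=\lambda_h$ and $\Lambda(\ell)=\Lambda_h$. There is $c=c(\gamma,\xi)>0$ such that every profile satisfies*

$$
\lambda(\ell)\ge\lambda_h+c\operatorname{Var}(\ell),\qquad
\Lambda(\ell)\le\Lambda_h-c\operatorname{Var}(\ell).
$$

*Hence $\rho(\ell)\le\rho_h$, with equality only for the constant profile.*

*Proof.* Write $\gamma=\sin^2\varphi$ and $\xi=\sin^2\psi$, with $0<\varphi<\psi<\pi/2-\varphi$. Then $\lambda_h=\sin^2(\psi-\varphi)$ and $\Lambda_h=\sin^2(\psi+\varphi)$. For the constant profile,

$$
\Phi_\pm(z)=\tfrac12\big(1-z\cos2\psi\pm|z-e^{2i\varphi}|\big).
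$$

We have $|z-e^{2i\varphi}|\ge\pm\operatorname{Re}\big[e^{2i\psi}(z-e^{\pm2i\varphi})\big]$, with equality at

$$
z_\pm=\sin(2\psi\pm2\varphi)/\sin2\psi>0.
$$

Therefore $\Phi_+\ge\Lambda_h$ and $\Phi_-\le\lambda_h$, with equality at $z_+$ and $z_-$ respectively.

For $z>0$, the function $s\mapsto\frac12\sqrt{(1-z)^2+4zs}$ has second derivative at most $-2z^2/(1+z)^3$ on $[0,1]$. Evaluating (4) at $z_\pm$ for a general profile gives the claim, with $c=\min_\pm z_\pm^2/(1+z_\pm)^3$. ∎

The next result shows that neither the interval nor the rate in Theorem 2 can be improved. Its proof is in Appendix A.3.

**Theorem 3.** *Let $n=kN$ with $N\ge m$, and let $\ell\in(0,1)^k$ have mean $\gamma$. There are random problems, with profiles converging to $\ell$, that have the following property. Let $S=[S_1\ \cdots\ S_k]$ be any oblivious embedding such that*

$$
\|kS_jS_j^\top-I_m\|=o_P(1),\qquad j=1,\dots,k.\tag{5}
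$$

*Then the spectral measure has a limit whose support contains $[\lambda(\ell),\Lambda(\ell)]$, and the rate is at least $\rho(\ell)$. In particular, the block SRHT has rate exactly $\rho(\ell)$ on these problems.*

**Remark 1.** If $n=km$, the block SRHT has $C_S=\xi I$ on every matrix supported on one block. Suppose that another oblivious embedding satisfies $\|C_S-\xi I\|=o_P(1)$ on every sequence of such matrices. Cut a block into a bounded number of pieces of size at most $d/2$. Each pair of pieces lies in a $d$-dimensional coordinate subspace of the block, so $\|S_j^\top S_j-\xi I\|=o_P(1)$. Since $S_j$ is square, (5) holds. Thus an embedding that retains this exactness cannot improve on $\rho(\ell)$ for any positive profile.

#### 2.2.1. Comparison of the rates

**Corollary 1.** *Let $2\le k\le n/m$. The block SRHT has rate at most $\rho_h$ on every sequence of problems. It has rate at most some $r<\rho_h$ if $\liminf\operatorname{Var}(\ell)>0$. This condition holds if the rows are sorted by their leverage scores $\tau_i=\|U^\top e_i\|^2$ and*

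$$
\liminf\ \frac1n\sum_{i=1}^n|\tau_i-\gamma|>0.
$$

*Proof.* The first two claims follow from Theorem 2 and Lemma 2. For the third, sort decreasingly and put $\delta=\frac1n\sum_i|\tau_i-\gamma|$. The sequence $j\mapsto\frac1n\sum_{i\le j}(\tau_i-\gamma)$ is concave, vanishes at $0$ and $n$, and has maximum $\delta/2$. Its value at $N$ is therefore at least $\delta/(2k)$. Hence $\ell_1-\gamma\ge\delta/2$ and $\operatorname{Var}(\ell)\ge\delta^2/(4k)$. ∎

The first claim holds for every ordering. One may therefore sort by a cheap proxy for leverage, such as row norms or regression weights, and keep the guarantee $\rho_h$ even if the proxy is misleading.

**Remark 2.** The Haar rate is also dominated when $\xi>1/2$. Take a two-block SRHT $S'=[S_1'\ S_2']$ with $n-m$ rows. Let $S$ consist of the rows of $[S_1'\ -S_2']$ and the unsampled rows of $H_NW_1$ and $H_NW_2$, padded with zeros. These $m$ rows complete $S'$ to an orthogonal matrix, so $C_S=I-C_{S'}$. The map $s\mapsto1-s$ exchanges the Wachter intervals for $\xi$ and $1-\xi$. Theorem 2 and Lemma 2, applied to $S'$, give the conclusions of Corollary 1 for $S$.

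The gain is larger when some blocks are negligible in operator norm.

**Corollary 2.** *Fix a set $J$ of blocks, put $a=|J|/k$, and suppose that $\gamma+\xi<a$. This is automatic if $|J|\ge2$. If $\|U_j\|\to0$ for all $j\notin J$, the block SRHT has rate at most*

$$
\frac\gamma\xi\cdot\frac{a-\xi}{a-\gamma}.
$$

*No oblivious embedding, even one designed for $J$, guarantees a smaller rate on all such problems. If instead $|J|=1$ and $n=km$, the block SRHT has rate zero on these problems.*

*Proof.* The matrix $U$ is within $o(1)$ in operator norm of a matrix with orthonormal columns supported on $J$. The restriction of $S$ to $J$ is a multiple of a block SRHT in dimension $an$. Apply Theorem 2 and Lemma 2 in that dimension for the upper bound, and Theorem 1 for the lower bound. In the last case, the restriction is a multiple of an orthogonal matrix. ∎

For $k=2$ and $\xi=1/2$, the formulas are elementary. Write $\ell_j=\sin^2\varphi_j$. Then

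$$
\Phi_\pm(z)=\tfrac12\pm\tfrac14\big(|z-e^{2i\varphi_1}|+|z-e^{-2i\varphi_2}|\big).
$$

The sum of the two distances is smallest on the chord joining the two points. Hence

$$
\lambda(\ell),\ \Lambda(\ell)=\frac{1\mp\sin(\varphi_1+\varphi_2)}2,\qquad
\rho(\ell)=\tan^2\frac{\varphi_1+\varphi_2}2 .
$$

**Table 1.** Guaranteed asymptotic rates for $n=2m=4d$ and two blocks.

| Input | Gaussian | Haar or SRHT | Block SRHT |
|---|---|---|---|
| Arbitrary | $1/2$ | $1/3$ | $1/3$ |
| $\ell\to(0.45,\,0.05)$ | $1/2$ | $1/3$ | $0.272$ |
| $\ell\to(0.5,\,0)$ | $1/2$ | $1/3$ | $0.172$ |
| $\lVert U_2\rVert\to0$ | $1/2$ | $1/3$ | $0$ |

The domination is necessarily asymptotic. When $U$ is uniformly random, $C_S$ has the same law for all oblivious embeddings with $m$ orthonormal rows.

#### 2.2.2. Complexity analysis

Forming $SA$ takes $k$ Hadamard transforms of length $N\asymp m$ per column. The cost is $O(nd\log m)$, as for the SRHT. The factorization of $H_S$ and the cost per iteration are unchanged. With high probability, Algorithm 1 reaches relative error $\delta$ within

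$$
\left\lceil\frac{\log(4/\delta)}{\log\big(1/(\rho(\ell)+o(1))\big)}\right\rceil
$$

iterations. The improvement lies entirely in this count.

We do not know whether $\rho(\ell)$ is minimax, without condition (5), over the inputs whose profile is an unknown permutation of a given non-constant $\ell$.

## References

Akemann, C. A. and Ostrand, P. A. Computing norms in group $C^*$-algebras. *Amer. J. Math.* 98, 1976.

Balabanov, O., Beaupère, M., Grigori, L., and Lederer, V. Block subsampled randomized Hadamard transform for Nyström approximation on distributed architectures. *ICML*, 2023.

Biane, P. Processes with free increments. *Math. Z.* 227, 1998.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

Collins, B. and Śniady, P. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264, 2006.

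Dobriban, E. and Liu, S. Asymptotics for sketching in least squares regression. *NeurIPS*, 2019.

Efron, B. and Stein, C. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

Epperly, E. N. and Webber, R. J. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

Kabashima, Y., Vehkaperä, M., and Chatterjee, S. Typical $l_1$-recovery limit of sparse vectors represented by concatenations of random orthogonal matrices. *J. Stat. Mech.*, 2012.

Lacotte, J., Liu, S., Dobriban, E., and Pilanci, M. Optimal iterative sketching methods with the subsampled randomized Hadamard transform. *NeurIPS*, 2020.

Lacotte, J. and Pilanci, M. Faster least squares optimization. arXiv:1911.02675, 2019.

Lacotte, J. and Pilanci, M. Optimal randomized first-order methods for least-squares problems. *ICML*, 2020. arXiv:2002.09488.

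Lehner, F. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.

Meckes, E. S. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

Nica, A. and Speicher, R. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

Pilanci, M. and Wainwright, M. J. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR* 17, 2016.

Stahl, H. and Totik, V. *General Orthogonal Polynomials*. Cambridge University Press, 1992.

Wachter, K. W. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8, 1980.

Yang, Y. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946, 2026.

## A. Proof of main results

We first record some properties of (4). If $\ell_j=\sin^2\varphi_j$, the square root in $u_\pm(z,\ell_j)$ equals $|z-e^{2i\varphi_j}|$. So $\Phi_+$ is convex, $\Phi_-$ is concave, and both are $1$-Lipschitz on $\mathbb R$. Also,

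$$
\Phi_+(0)=1,\quad\Phi_+'(0)=\xi+\gamma-1<0,\qquad
\Phi_-(0)=0,\quad\Phi_-'(0)=\xi-\gamma>0.
$$

It follows that

$$
\Phi_-(z)\le\lambda(\ell)\quad\text{and}\quad\Phi_+(z)\ge\Lambda(\ell)\qquad\text{for all }z\in\mathbb R.\tag{6}
$$

For $z\ge0$ we have $\Phi_+(z)\ge\xi z$ and $\Phi_-(z)\le1-(1-\xi)z$. Both extrema are therefore attained in $[0,\max\{1/\xi,1/(1-\xi)\}]$.

### A.1. Proof of Theorem 1

**Case (i).** Take $U=A$, so that $\Delta_0=-x^*$, and condition on $S$. We may assume that $\operatorname{rank}S\ge d$, since otherwise $\mathcal E_t=1$. Write $S^\top S=S_0^\top GS_0$, where $S_0$ has $m$ orthonormal rows and $G\succeq0$.

Consider the polar decomposition $S_0U=OC^{1/2}$. The law of $S_0U$ is invariant under left rotations. Thus $O$ is uniform among $m\times d$ matrices with orthonormal columns, and it is independent of $C$. Setting $M=C^{-1}$ and $Y=(O^\top GO)^{-1}$, we obtain

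$$
C_S^{-1}=M^{1/2}YM^{1/2}.
$$

The matrix $Y$ is independent of $(M,\Delta_0)$, and its law is invariant under orthogonal conjugation.

Define $w_1=M^{1/2}\Delta_0$, $v_j=Yw_j$ and $w_{j+1}=Mv_j$. Then $C_S^{-j}\Delta_0=M^{1/2}v_j$. Put

$$
\mathcal W_j=\operatorname{span}\{w_1,\dots,w_j,v_1,\dots,v_{j-1}\}.
$$

This space is determined by $(M,\Delta_0,v_1,\dots,v_{j-1})$. Conditioning on these variables imposes only the relations $Yw_i=v_i$ for $i<j$. By induction on $j$, the conditional law of $Y$ is invariant under conjugation by the orthogonal maps that fix $\mathcal W_j$ pointwise. Hence the component of $v_j$ in $\mathcal W_j^\perp$ has a rotation-invariant conditional law.

On an enlarged probability space, we can therefore choose a standard Gaussian vector $\zeta_j$ with $v_j\in\mathcal W_j+\mathbb R\zeta_j$. It is independent of $(M,\Delta_0)$ and of all earlier $v_i$ and $\zeta_i$. A second induction gives

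$$
v_j\in\operatorname{span}\{M^{i+1/2}\Delta_0:0\le i<j\}+\operatorname{span}\{M^i\zeta_l:i\ge0,\ l\ge1,\ i+l\le j\}.
$$

Consequently, $\mathcal E_t\|\Delta_0\|^2$ is at least the squared distance from $\Delta_0$ to the span of

$$
M^i\Delta_0\quad(1\le i\le t),\qquad M^{i+1/2}\zeta_l\quad(0\le i<t,\ 1\le l\le t).\tag{7}
$$

The joint law of $\Delta_0$ and these vectors does not depend on $S$.

The norm $\|M\|$ is bounded in probability. Indeed, we can write $U=Z(Z^\top Z)^{-1/2}$ with $Z$ Gaussian, and then $\lambda_{\min}(C)\ge\sigma_{\min}(S_0Z)^2/\|Z\|^2$. This stays away from zero because $\xi>\gamma$.

Put $\zeta_0=\Delta_0$. By (F3) and the variance bound for Gaussian quadratic forms, for each fixed $a\ge0$,

$$
\frac1d\,\zeta_l^\top M^a\zeta_{l'}\longrightarrow\mathbf 1_{l=l'}\int s^{-a}\,d\mu_h(s)
$$

in probability. So the normalized Gram matrix of $\Delta_0$ and (7) converges to a positive definite matrix that is block diagonal in $l$. The vectors with $l\ge1$ do not affect the limiting distance. The squared distance divided by $\|\Delta_0\|^2$ thus converges to $\mathcal L_t(\mu_h)$.

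**Case (ii).** Fix a $1$-Lipschitz function $\chi$ and a matrix $S$ with orthonormal rows. The map $U\mapsto d^{-1}\operatorname{tr}\chi(C_S)$ is $2/\sqrt d$-Lipschitz for the Frobenius norm. Its mean does not depend on $S$, and it tends to $\int\chi\,d\mu_h$.

An $L$-Lipschitz function of a Haar matrix in $SO(n)$ deviates from its mean by $\varepsilon$ with probability at most $2\exp(-cn\varepsilon^2/L^2)$ (Meckes, 2019, Chapter 5). Here the exponent has order $n^2$, so we may take a union bound over the family. The empirical spectral distribution of the selected $C_S$ therefore tends to $\mu_h$. Since $\Delta_0$ is an independent Gaussian vector, the spectral measure has the same limit. Lemma 1 concludes the proof. ∎

### A.2. Proof of Theorem 2

We bound the quadratic form of $C_S$ on random vectors of low degree, and then take moments. The two edges are treated together, with $\sigma=+1$ for the upper edge and $\sigma=-1$ for the lower edge. All constants and $o(1)$ terms are uniform in $A$. We may assume that $\varepsilon<\lambda_h$.

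**Step 1: choice of weights.** Let $z$ be an optimizer of $\Phi_\sigma$, increased by $\varepsilon/8$. Then $z$ lies in a fixed compact subset of $(0,\infty)$. Since $k\gamma<k\xi\le1$, we can fix $\eta>0$ with $\eta\le(1-k\gamma)/2$ and $\sqrt{z\eta}\le\varepsilon/8$. The number

$$
\theta_0=\xi z+\frac1k\sum_ju_\sigma(z,\ell_j+\eta)
$$

is then within $\varepsilon/4$ of the corresponding edge. By Lemma 2, $\theta_0\ge\lambda_h/2$ when $\sigma=-1$.

For $r$ in the simplex $\mathcal D=\{r\in\mathbb R^k:r\ge0,\ \sum_jr_j=k\gamma\}$, define

$$
u_j=u_\sigma(z,r_j+\eta),\qquad
\omega_j=\sigma\Big(1-\frac1{z+u_j}\Big),\qquad
g_j=\frac{|u_j|(z+u_j)}z.\tag{8}
$$

We have $u_j(u_j+z-1)=z(r_j+\eta)$ and $0<r_j+\eta<1$. It follows that $u_j$ and $u_j+z-1$ both have sign $\sigma$, and that $z+u_j>0$. By compactness, $|u_j|$, $\omega_j$ and $g_j$ lie between two positive constants. Direct substitution gives

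$$
\omega_jg_j=r_j+\eta,\qquad\frac1{|u_j|}+\omega_j-\frac1{g_j}=\sigma.\tag{9}
$$

Let $\Sigma_j=U_j^\top U_j$, so that $\sum_j\Sigma_j=I$. Put

$$
\Omega=\sum_j\omega_j\Sigma_j,\qquad\theta=\xi z+\frac1k\sum_ju_j.
$$

**Lemma 3.** *There exists $r\in\mathcal D$ such that $\sigma\theta\le\sigma\theta_0$ and*

$$
\frac{\omega_j}N\operatorname{tr}(\Sigma_j\Omega^{-1})=r_j,\qquad j=1,\dots,k.
$$

The proof is in Appendix B.1. The equations say that $r$ is the leverage profile obtained after multiplying block $j$ by $\sqrt{\omega_j}$. Fix such an $r$. Then $\theta$ also lies between two positive constants. We write $|u|$, $\omega$ and $g$ for the $n\times n$ diagonal matrices that take the values (8) on the respective blocks.

**Step 2: conditioning.** Write $S=FW$, with $W=\operatorname{diag}(W_1,\dots,W_k)$ and $F=[F_1\ \cdots\ F_k]$. Then $F_jF_j^\top=I_m/k$. The matrix $Q=F^\top F$ has all diagonal entries equal to $\xi$.

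An off-diagonal entry of $Q$ is a sum of $m$ terms $\pm1/n$. Between two blocks, the signs are independent and uniform. Within a block, they are sampled without replacement from a balanced population. The inequality of Hoeffding (1963) covers both cases and gives

$$
\max_{i,i'}|(Q-\xi I)_{ii'}|\le n^{-2/5}\tag{10}
$$

except with probability $2n^2\exp(-n^{1/5}/2)$.

Let $q$ be a power of two with $n^{1/5}\le q<2n^{1/5}$, and let $p=\lfloor n^{1/6}\rfloor$. Partition each block into *groups* of $q$ coordinates. We index groups by $a$, and write $j(a)$ for the block containing group $a$.

The matrix $Z=WU\Omega^{-1}U^\top W^\top$ has bounded norm. By Lemma 3, its diagonal entries in block $j$ have mean $r_j/\omega_j$, and $W_j$ puts them in uniformly random order. Hoeffding's inequality gives

$$
\frac1q\operatorname{tr}Z_{aa}\le\frac{r_{j(a)}+\eta/2}{\omega_{j(a)}}\quad\text{for all }a\tag{11}
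$$

except with probability $ne^{-cq}$.

Let $V=\operatorname{diag}(V_a)$, where the $V_a$ are new independent uniform $q\times q$ signed permutations. Since $VW$ has the law of $W$, we may replace $C_S$ by

$$
C=(VWU)^\top Q\,(VWU).
$$

Fix $F$ and $W$ satisfying (10), and satisfying (11) for both values of $\sigma$. Expectations are now over $V$ only.

**Step 3: random vectors of low degree.** A function of $V$ has *degree at most $p$* if it is a sum of functions that each depend on at most $p$ of the $V_a$. Let $\mathbb E_a$ denote averaging over $V_a$. For an $\mathbb R^n$-valued function $y$, with part $y_a$ in group $a$, define

$$
y_a^{\rm out}=\mathbb E_ay_a,\qquad y^{\rm in}=y-y^{\rm out}.
$$

These maps are complementary orthogonal projections in $L^2$. They do not increase degree, and they commute with $g$.

**Lemma 4.** *Let $h$ be $\mathbb R^n$-valued of degree at most $p$, and let $K$ be a deterministic symmetric matrix.*

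*(a) If $h=h^{\rm in}$, then $|\mathbb E\,h^\top Kh|\le pq\,\max_{i,i'}|K_{ii'}|\ \mathbb E\|h\|^2$.*

*(b) If $h=h^{\rm out}$, then*

$$
\mathbb E\,h^\top VKV^\top h\le\sum_a\frac{\operatorname{tr}K_{aa}}q\,\mathbb E\|h_a\|^2+\frac pq\|K\|\,\mathbb E\|h\|^2 .
$$

The proof is in Appendix B.2. Let $v$ be $\mathbb R^d$-valued of degree at most $p-1$, and put $y=VWUv$. Then $y$ has degree at most $p$, and

$$
\|y\|=\|v\|,\qquad y^\top Qy=v^\top Cv,\qquad y^\top\omega y=v^\top\Omega v.
$$

We first bound $y^{\rm in}$. Set $X=|u|^{-1}-\sigma Q/\theta$. We have $\theta I-\sigma F|u|F^\top=\xi zI$, so $X$ is positive definite. The Woodbury identity gives

$$
X^{-1}=|u|+\frac\sigma{\xi z}|u|Q|u|=g+\frac\sigma{\xi z}|u|(Q-\xi I)|u|.
$$

Take $h=g^{-1}y^{\rm in}$. Since $pq\,n^{-2/5}\to0$, Lemma 4(a) and (10) give $\mathbb E\,h^\top X^{-1}h\le(1+o(1))\,\mathbb E\,h^\top gh$. By orthogonality and Cauchy–Schwarz,

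$$
\mathbb E\,h^\top gh=\mathbb E\,h^\top y\le\big(\mathbb E\,h^\top X^{-1}h\big)^{1/2}\big(\mathbb E\,y^\top Xy\big)^{1/2}.
$$

As $\|X\|$ is bounded, we conclude that

$$
\mathbb E\,(y^{\rm in})^\top g^{-1}y^{\rm in}\le\mathbb E\,y^\top Xy+o(1)\,\mathbb E\|v\|^2.\tag{12}
$$

Next take $h=g^{-1}y^{\rm out}$. Since $p/q\to0$, Lemma 4(b), (11) and (9) give $\mathbb E\,h^\top VZV^\top h\le\mathbb E\,h^\top gh$ for large $n$. Moreover,

$$
\mathbb E\,h^\top gh=\mathbb E\,h^\top VWUv\le\big(\mathbb E\,h^\top VZV^\top h\big)^{1/2}\big(\mathbb E\,v^\top\Omega v\big)^{1/2}.
$$

Therefore

$$
\mathbb E\,(y^{\rm out})^\top g^{-1}y^{\rm out}\le\mathbb E\,y^\top\omega y.\tag{13}
$$

The left sides of (12) and (13) add up to $\mathbb E\,y^\top g^{-1}y$. By (9), we have $X+\omega-g^{-1}=\sigma(I-Q/\theta)$. Hence

$$
\sigma\,\mathbb E\,v^\top(\theta I-C)v\ge-o(1)\,\mathbb E\|v\|^2 .
$$

We use this for both signs, together with $\sigma\theta\le\sigma\theta_0$. For large $n$ and every $v$ of degree at most $p-1$, we get

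$$
\big(\lambda(\ell)-\tfrac\varepsilon2\big)\mathbb E\|v\|^2\le\mathbb E\,v^\top Cv\le\big(\Lambda(\ell)+\tfrac\varepsilon2\big)\mathbb E\|v\|^2.\tag{14}
$$

**Step 4: moments.** Let $c_0$ and $w\le1$ be the center and half-length of the interval in (14). Let $\Pi$ be the orthogonal projection onto functions of degree at most $p-1$. By (14), the self-adjoint operator $\Pi(C-c_0I)\Pi$ has norm at most $w$ on $L^2$.

The entries of $C$ have degree at most two. So for $s=\lfloor(p-1)/2\rfloor$ and each constant basis vector $e_i$,

$$
(C-c_0I)^se_i=\big(\Pi(C-c_0I)\Pi\big)^se_i.
$$

Summing the squared $L^2$ norms gives $\mathbb E\operatorname{tr}(C-c_0I)^{2s}\le d\,w^{2s}$. By Markov's inequality,

$$
\mathbb P\big(\|C-c_0I\|>w+\varepsilon/2\big)\le d\,(1+\varepsilon/2)^{-2s}.
$$

Together with Step 2, the total failure probability is at most $\exp(-n^{1/7})$ for large $n$. This proves the spectral bound. The error bound follows from (F1) after decreasing $\varepsilon$, because $\lambda(\ell)\ge\lambda_h>0$. ∎

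### A.3. Proof of Theorem 3

Replace each $\sqrt k\,S_j$ by its polar factor. By (5), this changes $C_S$ by $o_P(1)$ in norm, which does not affect the limit of the spectral measure. So we may assume that $S_jS_j^\top=I_m/k$.

The problems constructed below are invariant in law under rotations within each block. The law of their spectral measure is thus the same for all such $S$, and we fix one. We start from a block diagonal matrix, whose spectrum may have gaps, and then add $o(n)$ columns to fill the gaps.

**Step 1: a block diagonal matrix.** Let $U^0=\operatorname{diag}(O_1,\dots,O_k)$. Here the $O_j$ are independent uniform $N\times d_j$ matrices with orthonormal columns, and $d_j/N\to\ell_j$. Put

$$
\Gamma_j=S_jO_jO_j^\top S_j^\top,\qquad\Gamma=\sum_j\Gamma_j=SU^0(SU^0)^\top.
$$

The $\Gamma_j$ are independent and orthogonally invariant. Each $k\Gamma_j$ is distributed as an $m\times m$ corner of a uniform projection of rank $d_j$ in $\mathbb R^N$. We use the following results of free probability.

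- Independent, bounded, orthogonally invariant matrices with deterministic limiting spectra are asymptotically free (Collins & Śniady, 2006).
- Taking a corner of relative size $\kappa$ of such a matrix changes its $R$-transform from $R(\cdot)$ to $R(\kappa\,\cdot)$ (Nica & Speicher, 2006, Lecture 14).
- Let $G$ be the Cauchy transform of a sum of free variables $\Gamma_j$, with $R$-transforms $R_j$. For large $|\theta|$, the conditional expectation of $(\theta-\Gamma)^{-1}$ given $\Gamma_j$ is $(1/G+R_j(G)-\Gamma_j)^{-1}$, where $G=G(\theta)$ (Biane, 1998). In particular, $\Gamma_j(\theta-\Gamma)^{-1}$ has normalized trace $G\,R_j(G)$.

The $R$-transform of a projection of normalized trace $\ell_j$ satisfies $wR(w)^2+(1-w)R(w)=\ell_j$. Define

$$
G(\theta)=\lim\frac1m\operatorname{tr}(\theta-\Gamma)^{-1},\qquad z=\frac1{\xi G},\qquad u_j=kR_j(G).
$$

For large $|\theta|$, the facts above give

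$$
u_j(u_j+z-1)=z\ell_j,\qquad\theta=\xi z+\frac1k\sum_ju_j,\tag{15}
$$

as well as

$$
h_j(\theta):=\lim\frac{\operatorname{tr}\big[(I/k-\Gamma_j)(\theta-\Gamma)^{-1}\big]}{N-d_j}=\frac{1-u_j}{z(1-\ell_j)}=\frac1{z+u_j}.
$$

Since $I/k-\Gamma_j\succeq0$, each $h_j$ is the Cauchy transform of a non-zero positive measure. The limits defining $G$ and $h_j$ exist throughout the upper half-plane. With $u_j=1/h_j-z$, the identities (15) extend there by analytic continuation.

**Step 2: additional columns.** Fix probability vectors $w^{(1)},\dots,w^{(L)}\in\mathbb R^k$. In block $j$, draw uniform orthonormal vectors $y_{j1},\dots,y_{jL}$ orthogonal to the range of $O_j$. Let $Y$ have columns $\sum_j(w_j^{(l)})^{1/2}y_{jl}$, for $l\le L$.

Take $A=[U^0\ Y]$, with the $d_j$ chosen so that $\sum_jd_j+L=d$. Let $x_0=0$ and $b=Ax^*$, where $x^*$ equals $L^{-1/2}$ on the last $L$ coordinates and zero elsewhere.

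By the Schur complement formula, the last $L\times L$ block of $(\theta-C_S)^{-1}$ is

$$
\theta^{-1}\big(I-Y^\top S^\top(\theta-\Gamma)^{-1}SY\big)^{-1}.
$$

Condition on $U^0$ and use concentration of quadratic forms on the sphere. For non-real $\theta$, this shows that $Y^\top S^\top(\theta-\Gamma)^{-1}SY$ converges in probability to the diagonal matrix with entries $\sum_jw_j^{(l)}h_j(\theta)$. The Cauchy transform of the spectral measure therefore tends to

$$
\frac1L\sum_{l=1}^L\frac1{\theta\big(1-\sum_jw_j^{(l)}h_j(\theta)\big)}.
$$

Choose the $w^{(l)}$ so that, as $L\to\infty$, their empirical law tends to that of $se_i+(1-s)e_j$. Here $i,j\in\{1,\dots,k\}$ and $s\in[0,1]$ are independent and uniform. Let $L$ grow sufficiently slowly with $n$. Then the profile tends to $\ell$. By a diagonal argument, the spectral measure tends to $\mu=k^{-2}\sum_{i,j}\mu_{ij}$, where the probability measure $\mu_{ij}$ has Cauchy transform

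$$
G_{ij}(\theta)=\frac1\theta\int_0^1\frac{ds}{1-sh_i(\theta)-(1-s)h_j(\theta)}.
$$

**Step 3: positivity of the density.** The Cauchy transform of a non-zero finite positive measure has finite non-zero boundary values almost everywhere. The density of the absolutely continuous part is $-1/\pi$ times their imaginary part. Fix $\theta\in(\lambda(\ell),\Lambda(\ell))$ at which this holds for $G$ and for all $h_j$ and $G_{ij}$.

If some $h_j(\theta)$ is non-real, then so is $G_{jj}(\theta)$, and $\mu_{jj}$ has positive density at $\theta$.

Otherwise, all the numbers $z+u_j=1/h_j$ are real. By (15),

$$
\theta=(\xi-1)z+\frac1k\sum_j\frac1{h_j},
$$

so $z$ is real, and it is non-zero. Also by (15), $1/h_j$ is a root of $s\mapsto(s-z)(s-1)-z\ell_j$. This quadratic equals $z(1-\ell_j)$ at $0$ and $-z\ell_j$ at $1$. So one root lies in $(0,1)$ and the other lies outside $[0,1]$. Whether the root in $(0,1)$ is the smaller or the larger depends only on the sign of $z$.

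If all the $h_j$ were on the same side of $1$, we would have $\theta=\Phi_+(z)$ or $\theta=\Phi_-(z)$. This contradicts (6). Hence $h_i>1>h_j$ for some $i,j$. In the upper half-plane, $1-h_i$ and $1-h_j$ have positive imaginary parts, and

$$
G_{ij}=\frac{\log(1-h_i)-\log(1-h_j)}{\theta\,(h_j-h_i)}.
$$

Passing to the boundary shows that $\mu_{ij}$ has density $1/(\theta(h_i-h_j))>0$ at $\theta$.

Thus the absolutely continuous part of $\mu$ has positive density almost everywhere on $[\lambda(\ell),\Lambda(\ell)]$. By Lemma 1, the rate is at least $\rho(\ell)$. For the block SRHT, the matching upper bound follows from Theorem 2 and the continuity of $\rho(\cdot)$. ∎

## B. Proofs of intermediate results

### B.1. Proof of Lemma 3

We find $r$ as a fixed point and show that it majorizes $\ell$. For $r\in\mathcal D$, define

$$
\mathcal R_j(r)=\frac{\omega_j}N\operatorname{tr}(\Sigma_j\Omega^{-1}),\qquad
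\Psi(r)=\sum_j|u_\sigma(z,r_j+\eta)|.
$$

The map $\mathcal R$ is continuous from $\mathcal D$ to $\mathcal D$, because $\sum_j\mathcal R_j=d/N=k\gamma$. The inequality $\sigma\theta\le\sigma\theta_0$ is equivalent to $\Psi(r)\le\Psi(\ell)$. The function

$$
s\mapsto|u_\sigma(z,s)|=\tfrac12\Big(\sqrt{(1-z)^2+4zs}+\sigma(1-z)\Big)
$$

is increasing and concave.

We introduce a cutoff $\chi:\mathcal D\to[0,1]$. If $\sigma=+1$, take $\chi\equiv1$. If $\sigma=-1$, then $\theta_0>0$ gives $\Psi(\ell)<k\xi z\le z$. In this case, take $\chi$ continuous, equal to one where $\Psi(r)\le\Psi(\ell)$ and to zero where $\Psi(r)\ge z$.

By Brouwer's theorem, some $r\in\mathcal D$ satisfies

$$
r=(1-\chi(r))\,\ell+\chi(r)\,\mathcal R(r).\tag{16}
$$

We have $\chi(r)>0$, since otherwise $r=\ell$, where $\chi$ equals one. It now suffices to prove that $\Psi(r)\le\Psi(\ell)$. This forces $\chi(r)=1$, and hence $r=\mathcal R(r)$.

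**The vectors $r$, $\omega$ and $g$ are ordered alike.** Suppose that $r_j>r_i$, so that $|u_j|>|u_i|$. By (8), $\omega_j>\omega_i$ for both signs. Moreover,

$$
z(g_j-g_i)=(|u_j|-|u_i|)\big(z+\sigma|u_i|+\sigma|u_j|\big)>0.
$$

For $\sigma=-1$, we used $\Psi(r)<z$, which follows from $\chi(r)>0$.

By (9), $r_j-r_i=g_i(\omega_j-\omega_i)+\omega_j(g_j-g_i)$, and the two terms have the same sign. So for every ordered pair with $r_i\ne r_j$,

$$
0\le\frac{\omega_j-\omega_i}{r_j-r_i}\le\frac1{g_i}.\tag{17}
$$

**A doubly stochastic matrix takes $r$ to $\ell$.** Consider the Kubo–Mori inner products

$$
K_{ij}=\frac1N\int_0^\infty\operatorname{tr}\big[\Sigma_i(\Omega+sI)^{-1}\Sigma_j(\Omega+sI)^{-1}\big]\,ds.
$$

They are symmetric and non-negative. Using $\sum_j\Sigma_j=I$ and $\sum_j\omega_j\Sigma_j=\Omega$, we find

$$
\sum_jK_{ij}=\frac{\mathcal R_i(r)}{\omega_i},\qquad\sum_jK_{ij}\omega_j=\ell_i.
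$$

Therefore (16) gives

$$
\ell_i-r_i=\chi(r)\sum_jK_{ij}(\omega_j-\omega_i)=\sum_{j\ne i}\pi_{ij}(r_j-r_i),
$$

where $\pi_{ij}=\chi(r)K_{ij}\frac{\omega_j-\omega_i}{r_j-r_i}$ if $r_i\ne r_j$, and $\pi_{ij}=0$ otherwise. These numbers are symmetric and non-negative. By (17), (16) and (9),

$$
\sum_{j\ne i}\pi_{ij}\le\frac{\chi(r)\mathcal R_i(r)}{\omega_ig_i}\le\frac{r_i}{r_i+\eta}\le1.
$$

Setting $\pi_{ii}=1-\sum_{j\ne i}\pi_{ij}$, we obtain a doubly stochastic matrix $\pi$ with $\ell=\pi r$. Jensen's inequality gives $\Psi(\ell)\ge\Psi(r)$. ∎

### B.2. Proof of Lemma 4

For a set $T$ of groups, let

$$
h^{(T)}=\prod_{a\in T}(I-\mathbb E_a)\prod_{a\notin T}\mathbb E_a\,h.
$$

Then $h=\sum_{|T|\le p}h^{(T)}$, and entries of different terms are orthogonal in $L^2$. In particular,

$$
\sum_a\mathbb E\|(I-\mathbb E_a)h\|^2=\sum_T|T|\,\mathbb E\|h^{(T)}\|^2\le p\,\mathbb E\|h\|^2.\tag{18}
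$$

**(a)** Here $\mathbb E_ah_a=0$ for every $a$. So $h^{(T)}$ is supported on the coordinates of the groups in $T$, of which there are at most $pq$. The corresponding principal submatrix of $K$ has norm at most $pq\max_{i,i'}|K_{ii'}|$. The claim follows from

$$
\mathbb E\,h^\top Kh=\sum_T\mathbb E\,(h^{(T)})^\top Kh^{(T)}.
$$

**(b)** Here $h_a$ does not depend on $V_a$. Since $\mathbb E_a[V_aK_{aa}V_a^\top]=q^{-1}\operatorname{tr}(K_{aa})I$, the diagonal blocks of $K$ contribute the first term in the bound.

For $a\ne a'$, condition on all matrices except $V_a$ and $V_{a'}$, and write $\mathbb E'$ for the conditional expectation. Then $h_a$ depends only on $V_{a'}$, and $h_{a'}$ depends only on $V_a$. For $i,j\le q$, define vectors in $\mathbb R^q$ by

$$
\alpha_{ij}=\mathbb E'\big[(h_a)_i\,V_{a'}^\top e_j\big],\qquad
\beta_{ij}=\mathbb E'\big[(h_{a'})_j\,V_a^\top e_i\big].
$$

By independence,

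$$
\mathbb E'\,h_a^\top V_aK_{aa'}V_{a'}^\top h_{a'}=\sum_{i,j}\beta_{ij}^\top K_{aa'}\alpha_{ij}\le\frac{\|K\|}2\sum_{i,j}\big(\|\alpha_{ij}\|^2+\|\beta_{ij}\|^2\big).
$$

The entries of $\sqrt q\,V_{a'}$ are centered and orthonormal in $L^2$. Bessel's inequality gives

$$
\sum_{i,j}\|\alpha_{ij}\|^2\le\frac1q\,\mathbb E'\|(I-\mathbb E_{a'})h_a\|^2,
$$

and the same bound holds for $\beta$ with $a$ and $a'$ exchanged. Take expectations and sum over $a\ne a'$. By (18), the off-diagonal blocks contribute at most $\frac pq\|K\|\,\mathbb E\|h\|^2$. ∎
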